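# Limit Minimax Regret with Continuous K-Parameter Predictors: Joint Choice of Model and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominitz and Manski (2025) pose the problem of jointly choosing a prediction model and decision thresholds to minimize maximum regret (MR) in binary treatment choice. They obtain algebraic results for two particular misspecified models. I minimize over all thresholds and all K-parameter models whose predictions and limit estimates are continuous. The setting is their limit problem, with known welfare and covariate distribution, unrestricted event probabilities, and ties resolved in favor of surveillance. With finitely many covariate values, the smallest attainable MR lies between $V_K-(K/4)\max_xP(x)$ and $V_K$, where $V_K$ is the value of an explicit K-level quantization problem for the distribution of welfare. A rule that pools persons with similar welfare into K strata has MR at most $V_K$. I find the exact optimum when K = 1, and for every K when covariate values are equally likely and welfare is constant. With atomless covariates, the optimum over models with totally bounded families of treatment sets is exactly $V_K$.

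## 1. Introduction

Statistical decision theory judges a prediction model by the decisions made with it. A planner who uses plug-in prediction estimates the probability of an event y given covariates x and treats those persons whose estimate exceeds a threshold. If the model has fewer parameters than there are covariate values, it is misspecified in most states of nature. The planner should then ask which model, estimator, and thresholds make maximum regret (MR) smallest.

Dominitz and Manski (2025), henceforth DM, call this the *prediction-threshold problem*. Their algebraic analysis concerns its large-sample limit with unrestricted event probabilities, and it has two findings on misspecified models. The first, their Table 1, gives the MR of the marginal event probability when x is binary and a particular threshold is used. The second, their (25)–(27), gives the MR of a K-parameter model fitted exactly at K covariate values. DM study other models numerically and leave joint optimization over a class of models and thresholds to future work.

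This paper carries out the joint optimization in the same limit setting. The class contains every K-parameter model whose predictions are continuous in the parameter and whose limit estimate is continuous in the state.

The main result, Theorem 1, determines the minimal MR over this class to within $(K/4)\max_xP(x)$. A simple rule is optimal to this accuracy. It sorts persons by their welfare under aggressive treatment, gives fixed treatments to those at the two extremes, and divides the rest into K strata. Each stratum is treated on the basis of its pooled event probability. The lower bound, which must hold for nonlinear models and estimators, comes from a fixed-point argument.

Theorem 2 gives the exact optimum in three cases: one parameter; equally likely covariate values with constant welfare; and atomless covariates, under a total boundedness condition on the model. For example, suppose that there are n equally likely covariate values and the two treatment errors are equally costly. The minimal MR is then $\lceil (n-K)/2\rceil/(2n)$, whereas DM's K-parameter rule has MR $(n-K)/(2n)$.

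Theorem 3 explains the gain. No continuous model improves on DM's K-parameter rule unless more than K covariate values can reach their thresholds together. In particular, for a smooth model, almost every threshold vector fails to improve on it. The theorem also treats planners who are not confined to threshold rules.

Section 2 sets out the problem and Section 3 gives the results on limit regret. Section 4 applies them to DM's numerical design. Section 5 bounds the finite-sample MR of the stratified rule, and Section 6 concludes. Supplemental Appendix B proves the lower bounds.

**Related Literature.** DM is the closest work. The benchmarks without data are due to Manski (2009, 2018). The arguments also use ideas from robust optimization, approximation theory, and research on calibration. Supplemental Appendix A identifies these debts.

## 2. Plug-In Prediction with K Parameters

### 2.1. Binary Treatment Choice

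I use DM's normalization of welfare. The covariate space X has n elements, with known probabilities $P(x)>0$. A state is a vector $p\in S=[0,1]^X$, where $p_x=P(y=1|x)$. Surveillance, treatment A, yields expected welfare $1-p_x$. Aggressive treatment, B, yields known welfare $U_x\in(0,1)$. Define

$$z_x=P(x)(p_x-1+U_x),\qquad a_x=P(x)(1-U_x),\qquad b_x=P(x)U_x .$$

Thus $z_x$ is the population gain from giving B rather than A at x. It ranges from $-a_x$, when $p_x=0$, to $b_x$, when $p_x=1$. For $D\subset X$, write $z(D)$, $a(D)$, and $b(D)$ for sums over D.

If a fraction $q_x$ of the persons with covariates x receive B, regret is

$$(1)\qquad R(q,p)=\sum_x\big[(1-q_x)z_x^++q_xz_x^-\big]=\sum_x z_x^+-\sum_xq_xz_x ,$$

where $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Regret is affine in q and continuous in p. I identify a set $T\subset X$ with its indicator vector, so $R(T,p)$ is the regret of giving B to T and A to the rest.

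The largest value of the x-term in (1) is $P(x)\rho(U_x,q_x)$, where

$$(2)\qquad \rho(u,q)=\max\{u(1-q),\,(1-u)q\}=u(1-u)+u(u-q)^++(1-u)(q-u)^+ .$$

On the unit square, $\rho$ is at most one and is 1-Lipschitz in each argument. Let E denote expectation under $P(x)$. Without data, minimax regret is $E\min(U,1-U)$ if assignments must be singleton, and

$$V_\infty=E[U(1-U)]$$

if they may be fractional (Manski, 2009, 2018).

### 2.2. Choice of Predictor and Thresholds

Let $1\le K\le n$. A *continuous K-parameter predictor* consists of a continuous limit estimate $\beta:S\to\mathbb R^K$ and continuous functions $F(x,\cdot):\mathbb R^K\to\mathbb R$, $x\in X$. The prediction in state p is $F(x,\beta(p))$. Given real thresholds $t_x$, the *treatment set* at parameter value $\theta$ is

$$T(\theta)=\{x:F(x,\theta)>t_x\}.$$

As in DM, ties go to A. The limit prediction-threshold problem, DM's (17), has value

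$$(3)\qquad M_K=\inf_{\beta,F,t}\ \sup_{p\in S}R\big(T(\beta(p)),p\big).$$

The class includes prediction by $P[y=1|w(x)]$ when w takes K values, and linear least squares with K linearly independent regressors. By Berge's maximum theorem, it includes any continuous model estimated by the unique minimizer of a jointly continuous criterion on a compact parameter set. Logit maximum likelihood with linearly independent regressors and a compact convex parameter set is an example. The class excludes estimators that jump, as minimizers of nonconvex criteria may.

Some such restriction is needed for the parameter count to matter. A curve passing through all vertices of S is a one-parameter model. A discontinuous estimator could select the best vertex and incur no regret.

## 3. Limit Regret with Joint Choice of Predictor and Thresholds

### 3.1. Using Stratum Probabilities to Predict Conditional Probabilities

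Partition X into sets $X_A,X_B,D_1,\dots,D_K$, some possibly empty. The *stratified rule* always gives A to $X_A$ and B to $X_B$. On stratum $D_k$ it uses the prediction $P(y=1|x\in D_k)$ and the threshold $1-E(U|D_k)$. It therefore gives B to $D_k$ exactly when $z(D_k)>0$. The rule is feasible in (3), with constant predictions 0 and 1 on $X_A$ and $X_B$ and threshold ½ there.

**Proposition 1.** *The stratified rule has MR equal to $b(X_A)+a(X_B)+\sum_kr(D_k)$, where*

$$(4)\qquad r(D)=\max_{H\subset D}\ \min\{b(H),\,a(D\setminus H)\}.$$

*Proof.* On a stratum D the rule selects the better of the two uniform assignments. Its regret there is

$$(5)\qquad \min\Big\{\sum_{x\in D}z_x^+,\ \sum_{x\in D}z_x^-\Big\}.$$

With $H=\{x\in D:z_x>0\}$, this is at most $\min\{b(H),a(D\setminus H)\}$. For any H, equality holds when $p=1$ on H and $p=0$ on $D\setminus H$. Since S is a product, the maxima over the parts of the partition add. ∎

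For $D=X=\{0,1\}$, formula (4) is $\max\{\min(b_0,a_1),\min(b_1,a_0)\}$. Its four cases are the entries of DM's Table 1.

With K singleton strata, the rule makes the same decisions as DM's exactly fitted model with their recommended thresholds. The best such rule, which I call *interpolation*, has MR

$$(6)\qquad \Lambda_K=\text{the sum of the }n-K\text{ smallest values of }\min(a_x,b_x).$$

This is the lower endpoint of DM's bound (25), minimized over the K fitted values.

### 3.2. Minimax Regret over All Continuous Predictors

Define

$$(7)\qquad V_K=\min_{q_1,\dots,q_K\in[0,1]}E\Big[\min_{q\in\{0,q_1,\dots,q_K,1\}}\rho(U,q)\Big].$$

Let $\Gamma_K$ be the sum of the K largest values of $P(x)U_x(1-U_x)$. Then $\Gamma_K\le (K/4)\max_xP(x)$.

**Theorem 1.** *Let X be finite and $S=[0,1]^X$. The minimal limit MR over all continuous K-parameter predictors and all thresholds satisfies*

$$(8)\qquad V_K-\Gamma_K\ \le\ M_K\ \le\ V_K .$$

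*A stratified rule whose strata are intervals of values of $U_x$ has MR at most $V_K$.*

*Proof of the upper bound.* Take levels that solve (7). Assign each x to the level that minimizes $\rho(U_x,\cdot)$, choosing the lowest if there are several. Level 0 defines $X_A$, level 1 defines $X_B$, and the other levels define the strata. On the stratum with level $q_k$, the minimum (5) is at most

$$\sum_{x\in D_k}\big[(1-q_k)z_x^++q_kz_x^-\big]\le\sum_{x\in D_k}P(x)\rho(U_x,q_k).$$

Adding $b(X_A)+a(X_B)$ to these bounds gives $V_K$. For $q<q'$, the difference $\rho(u,q)-\rho(u,q')$ changes sign once on $(0,1)$, from negative to positive, at $u=q'/(1+q'-q)$. Hence the strata are intervals. ∎

Appendix B.2 proves the lower bound. The idea is that the treatment sets used near any parameter value can be represented by at most K + 1 nested sets. A mixture of these sets is a fractional assignment with at most K levels strictly between 0 and 1. Brouwer's theorem supplies a state that is nearly worst, at all but K covariate values, for the mixture which that same state induces.

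When welfare is x-invariant, $V_K=U(1-U)$ for every $K\ge1$. The marginal probability with threshold $1-U$ has MR at most this value. Thus no continuous K-parameter predictor improves on the marginal probability by more than $\Gamma_K$.

### 3.3. Exact Solutions

Part (c) of the next theorem lets X be a measurable space with an atomless distribution P. There U is measurable, S contains all measurable $p:X\to[0,1]$, and sums become integrals. The estimate $\beta$ is continuous in the supremum norm, and $F(\cdot,\theta)$ and t are measurable.

In that setting, call a predictor-threshold pair *totally bounded* if, for each $\varepsilon>0$, finitely many measurable sets approximate every $T(\theta)$ to within $\varepsilon$ in the distance $P(T\triangle T')$. This holds whenever the treatment sets form a Vapnik–Chervonenkis class (Dudley, 1978), as they do for linear and logit models.

**Theorem 2.** *With unrestricted event probabilities, a stratified rule solves (3) in each of the following cases.*

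*(a) If X is finite and K = 1, then*

$$(9)\qquad M_1=\min_{D\subset X}\Big\{r(D)+\sum_{x\notin D}\min(a_x,b_x)\Big\}.$$

*(b) If $P(x)=1/n$ and $U_x=U$ for all x, then for $1\le K\le n$,*

$$(10)\qquad M_K=\frac1n\ \min_{i\in\{0,\dots,n-K\}}\ \max\{iU,\ (n-K-i)(1-U)\}.$$

*(c) If P is atomless and (3) is restricted to totally bounded pairs, then $M_K=V_K$ for every $K\ge1$.*

*Proof of the upper bounds.* For (a), use Proposition 1 with stratum D, and place each remaining x in $X_A$ or $X_B$ according to which loss is smaller.

For (b), take K − 1 singleton strata, which have zero regret, and one stratum D containing the other $n-K+1$ values. For any i and any $H\subset D$, either $|H|\le i$ or $|D\setminus H|\le n-K-i$. Hence $r(D)$ is at most the right side of (10).

For (c), the proof of the upper bound in Theorem 1 applies with integrals. The rule has finitely many treatment sets, so it is totally bounded. ∎

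Appendix B.3 proves the lower bounds.

With U = ½, formula (10) gives $M_K=\lceil(n-K)/2\rceil/(2n)$. When n − K is even, this is half of DM's value (27), and it equals $V_K-\Gamma_K$. When K = 1 and n is even, it equals $V_1$. Both ends of (8) are therefore attained.

One should not expect an easily computed exact formula for every finite X. Suppose that U = ½. By (9), $M_1=1/4$ if and only if X splits into two sets of equal probability. Indeed, such a split gives $r(D)\ge\frac14-\frac12P(X\setminus D)$ for every D, and without one $r(X)<\frac14$. Exact computation of $M_1$ thus contains the NP-complete partition problem.

### 3.4. Ties and Alternatives to Threshold Rules

The stratified rule changes the treatment of many covariate values at once. The next result shows that this feature is necessary for any gain over interpolation. It also measures what a planner gains by using a K-dimensional estimate in other ways. Define

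$$(11)\qquad W_K=\min_{\lambda}\ E\Big[\min_{I\subset\{0,\dots,K\}}\rho\Big(U,\sum_{i\in I}\lambda_i\Big)\Big],$$

where $\lambda=(\lambda_0,\dots,\lambda_K)$ ranges over probability vectors.

**Theorem 3.** *Let X be finite and $S=[0,1]^X$. In each part the planner may choose any continuous $\beta:S\to\mathbb R^K$.*

*(a) Restrict (3) to pairs for which, at each $\theta$, at most K values of x satisfy $F(x,\theta)=t_x$. Then minimax regret is exactly $\Lambda_K$. If each $F(x,\cdot)$ is locally Lipschitz, Lebesgue-almost every threshold vector satisfies this restriction.*

*(b) If the treatment set may be any function of $\beta(p)$, minimax regret lies in $[W_K-\Gamma_K,\ W_K]$.*

*(c) If a fractional assignment may be any function of $\beta(p)$, minimax regret is exactly $V_\infty-\Gamma_K$.*

*Proof of the upper bounds.* Interpolation, implemented as in Section 3.1, attains (a).

For (b), take an optimal $\lambda$ in (11) and an optimal subset $I_x$ for each x. Put $T_i=\{x:i\in I_x\}$ and $\beta_i(p)=z(T_i)-z(T_0)$ for $i=1,\dots,K$. By (1), these K numbers reveal which of $T_0,\dots,T_K$ has least regret. Choosing that set yields regret at most

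$$\sum_i\lambda_iR(T_i,p)=R\Big(\sum_i\lambda_iT_i,\,p\Big)\le W_K .$$

For (c), let $\beta$ report $p_x$ at the K values that define $\Gamma_K$. Treat those values optimally and set $q_x=U_x$ elsewhere. ∎

Appendix B.4 completes the proof.

The values $V_K$ and $W_K$ can approach $V_\infty$ at very different speeds. If $q\le u\le q+h$, then (2) gives

$$(1-u)\rho(u,q)+u\rho(u,q+h)=(1+h)u(1-u).$$

Equally spaced levels in (7), and weights $\lambda_i$ proportional to $2^i$ in (11), therefore yield

$$(12)\qquad 0\le V_K-V_\infty\le\frac{V_\infty}{K+1},\qquad 0\le W_K-V_\infty\le\frac{V_\infty}{2^{K+1}-1}.$$

Both orders are exact when U is uniformly distributed on (0,1). To see this, take any J levels. With probability at least ¼, U lies in $[\frac14,\frac34]$ and is at distance at least $1/(8J)$ from every level. By (2), the excess over $V_\infty$ is at least $1/(128J)$. Here $J\le K+2$ in (7), and $J\le2^{K+1}$ in (11).

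## 4. Numerical Values of Limit Minimax Regret

DM compute MR with four equally likely covariate values and four specifications of welfare. With the unrestricted state space, the theorems determine $M_1$ and $M_2$ exactly in all four.

Table 1. Limit MR with Four Equally Likely Covariate Values

| Welfare | Marginal probability | $\Lambda_1$ | $M_1$ | Linear least squares | $\Lambda_2$ | $M_2$ |
|---|---|---|---|---|---|---|
| 0.5 for all x | 0.25 | 0.375 | **0.25** | 0.29 | 0.25 | **0.125** |
| 0.2 for all x | 0.15 | 0.15 | **0.15** | 0.15 | 0.10 | **0.10** |
| (0.2, 0.4, 0.6, 0.8) | 0.30 | 0.20 | **0.20** | 0.21 | 0.10 | **0.10** |
| (0.1, 0.3, 0.7, 0.9) | 0.20 | 0.125 | **0.125** | 0.20 | 0.05 | **0.05** |

Note: The marginal and least squares columns are DM's grid approximations with their best x-specific thresholds (their Table SA3). The other columns are exact.

The $M_1$ column follows from (9), and the first two entries for $M_2$ follow from (10). The last two follow from Theorem 1. For a fixed stratum, the objective in (7) is convex and piecewise linear in the level and is minimized at one of the values $U_x$. Hence only six pairs of levels need comparison. The third row has $V_2=0.22$ and $\Gamma_2=0.12$. The fourth has $V_2=0.155$ and $\Gamma_2=0.105$. In both rows, $V_2-\Gamma_2=\Lambda_2$.

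Thus pooling improves on interpolation in the first row, while interpolation is optimal in the other three. DM's minimum-misclassification classifier, whose predictions are discontinuous, has reported MR of 0.13 in the first row and at least 0.26 in the others.

Now keep these four distributions of welfare but let covariates be atomless. Fitting K points is then worthless, leaving the no-data values 0.5, 0.2, 0.3, and 0.2. By Theorem 2(c), the optimal values with two parameters are 0.25, 0.16, 0.22, and 0.155.

## 5. Finite-Sample Regret of the Stratified Rule

The worst states for a stratified rule may put predictions at their thresholds, where passage to the limit needs care. The following bound is uniform over S and does not depend on n.

**Proposition 2.** *Let a stratified rule use the stratum proportions in a random sample of size N from $P(y,x)$, giving A to any stratum with no observations. Its finite-sample MR is at least its limit MR, and exceeds it by at most $\frac12\sqrt{K/N}$.*

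*Proof.* Let $t_k=1-E(U|D_k)$. The rule gives B to $D_k$ exactly when

$$N^{-1}\sum_{j=1}^N1[x_j\in D_k]\,(y_j-t_k)>0 .$$

This statistic has mean $\mu_k=z(D_k)$ and variance at most $\sigma_k^2=P(D_k)/N$. A departure from the limit decision adds exactly $|\mu_k|$ to regret. When $\mu_k\ne0$, Cantelli's inequality bounds the probability of a departure by $\sigma_k^2/(\sigma_k^2+\mu_k^2)$. The expected addition therefore lies between 0 and $\sigma_k/2$. Finally, $\sum_k\sigma_k\le\sqrt{K/N}$ by the Cauchy–Schwarz inequality. ∎

## 6. Conclusion

When event probabilities are unrestricted, a continuous K-dimensional estimate lowers limit MR by at most $\Gamma_K$ relative to the best fractional assignment made without data. When covariate values are individually rare, its main use is to let a planner confined to singleton assignments approach that benchmark. Pooling persons with similar welfare does this optimally among continuous threshold rules, up to $\Gamma_K$.

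Some questions remain open. For $K\ge2$ and a general finite covariate distribution, I have determined $M_K$ only to within $\Gamma_K$. The lower bounds concern limit regret with continuous estimates, and they do not cover state spaces with cross-covariate restrictions such as monotonicity.

## Supplemental Appendix A: Related Literature

### A.1. Treatment Choice and Decision Thresholds

The rule applied within each stratum is the one DM study for binary x, and the interpolation rule is also theirs. Cross and Manski (2002) characterize what a marginal outcome distribution reveals about conditional means. Stoye (2009) shows that a planner facing no restriction on decision rules, and no cross-covariate restriction on states, attains minimax regret by treating each covariate value separately. Here the limit of K parameters prevents separate treatment.

Yata (2021) and Montiel Olea, Qiu, and Stoye (2023) study minimax regret and randomization under partial identification with normally distributed data. Rothblum and Yona (2022), Perez-Lebel et al. (2025), and Kiyani et al. (2025) study how to act on an imperfectly calibrated forecast. I know of no earlier work that minimizes MR over all continuous predictors of a given dimension.

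### A.2. Sources of the Methods

The idea that data can replace a randomizing device goes back to Dvoretzky, Wald, and Wolfowitz (1951). Mastin, Jaillet, and Chin (2014) compare deterministic and randomized minimax regret under interval uncertainty. My upper bounds use the fact that the best member of a menu does at least as well as any mixture of its members. This fact underlies min-max-min optimization (Buchheim and Kurtz, 2017), for which Kurtz (2021) gives guarantees that depend on the size of the menu.

Defining a K-parameter method by continuous maps into and out of $\mathbb R^K$, and bounding its performance topologically, follows DeVore, Howard, and Micchelli (1989). Kakade and Foster (2008) combine interpolation on a triangulation with Brouwer's theorem to construct calibrated forecasts. Below, a similar device constructs an unfavorable state.

## Supplemental Appendix B: Lower Bounds on Maximum Regret

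### B.1. Two Lemmas

In both lemmas X is finite, $\beta:S\to\mathbb R^K$ is continuous, and $d:\mathbb R^K\to[0,1]^X$ is arbitrary. Put

$$m=\sup_{p\in S}R\big(d(\beta(p)),p\big).$$

Fix $\varepsilon>0$, any function $\delta:\mathbb R^K\to(0,\infty)$, and a closed K-dimensional cube $\Theta$ containing $\beta(S)$.

**Lemma 1.** *There is a finite triangulation of $\Theta$, with a point $\theta_v\in\Theta$ attached to each vertex v, such that for any simplex $\sigma$ and any vertices v and w of $\sigma$:*

*(i) $|\theta_v-\theta_w|<\max\{\delta(\theta_v),\delta(\theta_w)\}$;*

*(ii) $R(d(\theta_v),p)<m+\varepsilon$ for every p with $\beta(p)\in\sigma$.*

*Proof.* For $\theta\in\Theta$, the set $\{p:R(d(\theta),p)\ge m+\varepsilon\}$ is compact. Its image under $\beta$ is compact and, by the definition of m, does not contain $\theta$. Choose an open ball $O_\theta$ centered at $\theta$, of radius at most $\delta(\theta)/2$, that misses this image.

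These balls cover $\Theta$. By the Lebesgue number lemma, in any sufficiently fine triangulation the union of the simplices containing a vertex v lies in a single ball. Call its center $\theta_v$. Property (ii) follows from the choice of the ball. Property (i) holds because $O_{\theta_v}$ and $O_{\theta_w}$ intersect. ∎

**Lemma 2.** *There exist a state p, points $\theta_0,\dots,\theta_K$, a probability vector $\lambda$, and disjoint sets $H,L\subset X$ with $|H|+|L|\ge n-K$, such that the following hold with $q=\sum_i\lambda_id(\theta_i)$:*

*(i) $|\theta_i-\theta_j|<\max\{\delta(\theta_i),\delta(\theta_j)\}$ for all i and j;*

*(ii) $R(d(\theta_i),p)<m+\varepsilon$ for all i;*

*(iii) $p_x=1$ and $q_x<1$ on H, while $p_x=0$ and $q_x>0$ on L;*

*(iv) $\sum_xP(x)\rho(U_x,q_x)<m+\Gamma_K+2\varepsilon$.*

*Proof.*

1. Take the triangulation of Lemma 1. Define $g:\Theta\to[0,1]^X$ by setting $g(v)=d(\theta_v)$ at vertices and interpolating affinely on simplices. This map is continuous.

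2. For any K + 1 elements of X, the corresponding coordinates of g map $\Theta$ onto a finite union of polytopes of dimension at most K. That union is a null set in $\mathbb R^{K+1}$. We may therefore choose $s\in(0,1)^X$, with $|s_x-U_x|<\varepsilon$ for all x, such that at each $\theta$ at most K values of x satisfy $g_x(\theta)=s_x$.

3. The map with coordinates

$$p\ \mapsto\ \min\big\{1,\max\{0,\ p_x+s_x-g_x(\beta(p))\}\big\}$$

sends S continuously into itself. By Brouwer's theorem it has a fixed point p. Put $q=g(\beta(p))$, $H=\{x:q_x<s_x\}$, and $L=\{x:q_x>s_x\}$. The fixed-point equations force $p_x=1$ on H and $p_x=0$ on L. Since $0<s_x<1$, (iii) follows. By step 2, at most K values lie outside $H\cup L$.

4. Take a K-simplex containing $\beta(p)$. Let $\theta_0,\dots,\theta_K$ be the points attached to its vertices, and let $\lambda$ be the barycentric coordinates of $\beta(p)$. Then $q=\sum_i\lambda_id(\theta_i)$, and Lemma 1 gives (i) and (ii). Averaging (ii) gives $R(q,p)<m+\varepsilon$.

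5. The two terms in the maximum defining $\rho$ satisfy $(1-u)q-u(1-q)=q-u$. For $x\in H$ we have $q_x-U_x<\varepsilon$, so the x-term of $R(q,p)$ is

$$P(x)U_x(1-q_x)\ge P(x)[\rho(U_x,q_x)-\varepsilon].$$

For $x\in L$ we have $U_x-q_x<\varepsilon$, so the x-term $P(x)(1-U_x)q_x$ satisfies the same lower bound. For each remaining x, the term is nonnegative and $\rho(U_x,q_x)\le U_x(1-U_x)+\varepsilon$. Summing gives

$$R(q,p)\ge\sum_xP(x)\rho(U_x,q_x)-\Gamma_K-\varepsilon .$$

Together with step 4, this proves (iv). ∎

### B.2. Proof of the Lower Bound in Theorem 1

Fix a continuous predictor and thresholds, and let $d(\theta)=T(\theta)$. The set X is finite, F is continuous, and $T(\theta)$ is defined by strict inequalities. We may thus choose $\delta(\theta)>0$ so that

$$(13)\qquad T(\theta')\supset T(\theta)\quad\text{whenever }|\theta'-\theta|<\delta(\theta).$$

Apply Lemma 2. By (i) and (13), any two of the sets $T(\theta_i)$ are nested. Relabel them so that $T(\theta_0)\subset\dots\subset T(\theta_K)$.

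Each $q_x$ then equals 0, 1, or one of the K numbers $\lambda_k+\dots+\lambda_K$, $k=1,\dots,K$. Hence $\sum_xP(x)\rho(U_x,q_x)\ge V_K$. Property (iv) gives $m>V_K-\Gamma_K-2\varepsilon$. Let $\varepsilon\to0$. ∎

### B.3. Proofs of the Lower Bounds in Theorem 2

*Part (a).* Let $\mu$ be the right side of (9). Fix a one-parameter pair and apply Lemma 1 with $d=T$ and with $\delta$ as in (13). The vertices are points $v_0<\dots<v_J$ of the interval $\Theta$. Put $T_j=T(\theta_{v_j})$. Consecutive sets are nested.

Fix $j<J$. Write $T^-\subset T^+$ for the pair $T_j,T_{j+1}$, and put $D=T^+\setminus T^-$. Let H attain the maximum in (4). Let $e_j$ be the state equal to 1 on $H\cup(X\setminus T^+)$ and 0 elsewhere. Then

$$R(T^-,e_j)=a(T^-)+b(X\setminus T^+)+b(H),$$

$$R(T^+,e_j)=a(T^-)+b(X\setminus T^+)+a(D\setminus H).$$

Both are at least $\mu$.

For each $j\le J$, let $o_j$ be the state equal to 0 on $T_j$ and 1 elsewhere. Moving in a straight line from any state toward $o_j$ weakly increases every term of $R(T_j,\cdot)$.

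Define a continuous path $\gamma:\Theta\to S$ that, on $[v_j,v_{j+1}]$, runs straight from $o_j$ to $e_j$ and then straight to $o_{j+1}$. On the first leg $R(T_j,\cdot)\ge\mu$, and on the second $R(T_{j+1},\cdot)\ge\mu$.

The continuous map $\beta\circ\gamma:\Theta\to\Theta$ has a fixed point $\theta$, which lies in some $[v_j,v_{j+1}]$. In the state $\gamma(\theta)$, one of $T_j$ and $T_{j+1}$ has regret at least $\mu$. By Lemma 1(ii), both have regret below $m+\varepsilon$. Letting $\varepsilon\to0$ gives $m\ge\mu$.

*Part (b).* Apply Lemma 2 as in B.2. On $T(\theta_0)$ we have $q_x=1$, so H is disjoint from this set. Outside $T(\theta_K)$ we have $q_x=0$, so $L\subset T(\theta_K)$. By (ii) and (iii),

$$m+\varepsilon>\max\{R(T(\theta_0),p),\,R(T(\theta_K),p)\}\ge\frac1n\max\{|H|\,U,\ |L|(1-U)\}.$$

Put $i=\min(|H|,n-K)$. Then $|H|\ge i$ and $|L|\ge n-K-i$. Hence $m+\varepsilon$ exceeds the right side of (10). Let $\varepsilon\to0$.

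*Part (c).* Fix a totally bounded pair with MR equal to m, and let $0<\varepsilon<1/K$. Choose a finite family of sets and, for each $\theta$, a member $T'(\theta)$ with $P(T(\theta)\triangle T'(\theta))\le\varepsilon$.

Since P is atomless, X can be partitioned, apart from a null set, into finitely many cells C with three properties. Each cell has $0<P(C)\le\varepsilon$. The function U varies by at most $\varepsilon$ on each cell. Each set of the finite family is a union of cells, up to the null set.

Consider the finite problem whose covariate values are the cells, with welfare $U_C=E(U|C)$. Identify its states with functions that are constant on cells and zero on the null set. The restriction of $\beta$ to these states is continuous. By convexity of $z^+$ and $z^-$, the regret of $T'(\theta)$ in the finite problem is at most its regret in the original problem. The latter is at most $R(T(\theta),p)+\varepsilon$. Hence the rule $d=T'$ has MR at most $m+\varepsilon$ in the finite problem, where $\Gamma_K\le K\varepsilon/4$.

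Continuity of $F(x,\cdot)$ and dominated convergence give $P(T(\theta)\setminus T(\theta'))\to0$ as $\theta'\to\theta$. Choose $\delta(\theta)$ so that this probability is at most $\varepsilon$ when $|\theta'-\theta|<\delta(\theta)$. Apply Lemma 2 to the finite problem.

By (i), for each pair of indices, one of the two set differences between $T'(\theta_i)$ and $T'(\theta_j)$ has probability at most $3\varepsilon$. Let G be the union of these small differences, one for each pair. Then $P(G)\le3K(K+1)\varepsilon/2$. Outside G the K + 1 sets are nested, so there q takes at most K values in (0,1). Since $0\le\rho\le1$ and $\rho$ is 1-Lipschitz in u, property (iv) yields

$$V_K\le\sum_CP(C)\rho(U_C,q_C)+\varepsilon+P(G)\le m+\Big[4+\frac K4+\frac{3K(K+1)}2\Big]\varepsilon .$$

Let $\varepsilon\to0$. ∎

### B.4. Completion of the Proof of Theorem 3

*Part (a).* By Brouwer's theorem, the map of S into itself with coordinates

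$$p\ \mapsto\ \min\big\{1,\max\{0,\ p_x+t_x-F(x,\beta(p))\}\big\}$$

has a fixed point p. If $F(x,\beta(p))<t_x$, then $p_x=1$ and A is assigned, at loss $b_x$. If $F(x,\beta(p))>t_x$, then $p_x=0$ and B is assigned, at loss $a_x$. At most K values of x fall in neither case, so regret in this state is at least $\Lambda_K$.

A locally Lipschitz map from $\mathbb R^K$ to $\mathbb R^{K+1}$ has a null image. Apply this fact to each collection of K + 1 of the functions $F(x,\cdot)$. It follows that the threshold vectors permitting K + 1 simultaneous ties form a null set.

*Part (b).* Apply Lemma 2 with any $\delta$. Each $d(\theta_i)$ is a set, so each $q_x$ is the sum of a subset of the weights $\lambda_0,\dots,\lambda_K$. The left side of (iv) is therefore at least $W_K$. Let $\varepsilon\to0$.

*Part (c).* Apply Lemma 2 with any $\delta$. By (2), the left side of (iv) is at least $V_\infty$. Let $\varepsilon\to0$. ∎

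## References

Buchheim, C. and J. Kurtz (2017), "Min-Max-Min Robust Combinatorial Optimization," *Mathematical Programming*, 163, 1–23.

Cross, P. and C. Manski (2002), "Regressions, Short and Long," *Econometrica*, 70, 357–368.

DeVore, R., R. Howard, and C. Micchelli (1989), "Optimal Nonlinear Approximation," *Manuscripta Mathematica*, 63, 469–478.

Dominitz, J. and C. Manski (2025), "Regret in Treatment Choice when Welfare Varies with an Uncertain Event: The Prediction-Threshold Problem," arXiv:2512.19824.

Dudley, R. (1978), "Central Limit Theorems for Empirical Measures," *Annals of Probability*, 6, 899–929.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951), "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, 22, 1–21.

Kakade, S. and D. Foster (2008), "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, 74, 115–130.

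Kiyani, S., H. Hassani, G. Pappas, and A. Roth (2025), "Robust Decision Making with Partially Calibrated Forecasts," arXiv:2510.23471.

Kurtz, J. (2021), "Approximation Algorithms for Min-max-min Robust Optimization and K-Adaptability under Objective Uncertainty," arXiv:2106.03107.

Manski, C. (2009), "Diversified Treatment under Ambiguity," *International Economic Review*, 50, 1013–1041.

Manski, C. (2018), "Credible Ecological Inference for Medical Decisions with Personalized Risk Assessment," *Quantitative Economics*, 9, 541–569.

Mastin, A., P. Jaillet, and S. Chin (2014), "Randomized Minmax Regret for Combinatorial Optimization Under Uncertainty," arXiv:1401.7043.

Montiel Olea, J., C. Qiu, and J. Stoye (2023), "Decision Theory for Treatment Choice Problems with Partial Identification," arXiv:2312.17623.

Perez-Lebel, A., G. Varoquaux, S. Koyejo, M. Doutreligne, and M. Le Morvan (2025), "Decision from Suboptimal Classifiers: Excess Risk Pre- and Post-Calibration," arXiv:2503.18025.

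Rothblum, G. and G. Yona (2022), "Decision-Making under Miscalibration," arXiv:2203.09852.

Stoye, J. (2009), "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.

Yata, K. (2021), "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
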